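# The Price of Exploding Gradients: A Sharp Sample Threshold for Norm-Constrained One-Pass SGD in Tanh Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts that squared gradients in a random tanh residual network of depth $L$ grow by a factor $\chi=e^{\mathcal A\sqrt L}$, up to powers of $L$. Experiments indicate that this number controls test performance. We prove a sharp result of this kind outside the kernel regime. The network has no biases and is trained in the maximal update parametrization. Each of its $T$ inputs carries isotropic Gaussian noise and is used once, and its width is at least a polynomial in $T$ and $L$. We consider any method that moves in the span of its past gradients and stays in a certain ball around the initialization. The radius of this ball grows with the input scale and does not depend on depth, width or $T$. For the first $\chi^{1-o(1)}$ examples, such a method leaves the output on new inputs negligibly small, whatever the labels and learning rates. Conversely, on linearly separable signals, plain SGD stays in the ball and attains an inverse polynomial margin after $\chi^{1+o(1)}$ examples. With layerwise clipping it misses that margin only $O(L)$ times. The proofs use the true backward weights, and they show that the mean field gradient law persists during training.

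## 1 Introduction

Mean field theory describes how a random network transports inputs forward and gradients backward [1, 2]. Yang and Schoenholz [3] extended it to residual networks. For tanh they found that the geometry of the inputs changes polynomially with depth, while squared gradients grow like $e^{\mathcal A\sqrt L}$, with $\mathcal A$ proportional to the weight scale $\sigma_w$. In their experiments, the largest $\sigma_w$ giving the best *test* accuracy followed a level set of this growth factor.

Two things were left unexplained. The theory concerns initialization, so it gives no reason why a trained network should obey it. It also assumes that gradients are independent of the forward pass, whereas training writes gradients into the weights.

In this work we address both points, for bias-free tanh networks trained in one pass on noisy inputs. Our main result is that, **for SGD confined to a ball of a suitable constant radius, the number of examples needed is the gradient explosion factor**, up to a factor $e^{O(L^{1/4})}$. The lower bound allows any loss, any labels, and any adaptive choice of step size, momentum, batch size and global clipping. The matching upper bound is for linearly separable signals. Together they place the boundary of trainability at

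$$\sigma_v^2\sigma_w^2L=\Big(\frac{9\pi}{32}+o(1)\Big)\log^2T,$$

where $\sigma_v$ is the scale of the second matrix in each block. For fixed $T$ and $\sigma_v$, this has the form of the curves $\sigma_w^2L=\text{const}$ observed in [3].

**The lower bound does not rely on linearizing the network.** The gradient has norm about $\sqrt\chi$, while the output is $O(L)$ on the ball. Taylor expansion at initialization therefore breaks down at a radius of about $\chi^{-1/2}$. Our radius is a constant, which is the scale of feature learning. When $T$ is polynomial in $L$, the width may also be polynomial in $L$, and thus far smaller than $\chi$.

We do not treat repeated examples, coordinatewise methods such as Adam, or runs that leave the ball. The lower bound concerns the size of the output, and hence the loss or margin. It does not determine the sign of a negligibly small output.

The body of the paper explains the results and the ideas. Formal statements and complete proofs are in the appendices.

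## 2 Background

For the full residual network without biases, the recurrences of [3] are

$$\mathbf q^l=\sigma_w^2\mathbf p^{l-1},\qquad \mathbf p^l=\mathbf p^{l-1}+\sigma_v^2\,\mathrm V\phi(\mathbf q^l),\qquad \boldsymbol\chi^{l-1}=\big(1+\sigma_v^2\sigma_w^2\,\mathrm V\dot\phi(\mathbf q^l)\big)\boldsymbol\chi^l .$$

Here $\mathrm V\psi(q)=\mathbb E\,\psi(\sqrt qZ)^2$ for a standard Gaussian $Z$. For $\phi=\tanh$ one has $\mathrm V\dot\phi(q)=\frac23\sqrt{2/\pi}\,q^{-1/2}+O(q^{-3/2})$. Up to a power of $L$, the ratio $\boldsymbol\chi^0/\boldsymbol\chi^L$ is therefore

$$\chi:=e^{\mathcal A\sqrt L},\qquad \mathcal A=\tfrac43\sqrt{2/\pi}\;\sigma_v\sigma_w .$$

Yang [4] justified gradient independence at initialization. Yang and Hu [5] derived the feature learning limit of training, in which corrections to independence appear. Both works send the width to infinity at fixed depth and, in [5], a fixed number of steps. Theories of training at large depth [6, 7, 8] scale down the residual branches, which removes the explosion.

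The closest result on generalization is due to Xiao, Pennington and Schoenholz [9]. For a fixed data set, they show that the neural tangent kernel predictor of a chaotic network decays with depth; see also [10]. These results are confined to the kernel limit.

The idea that exploding gradients are mostly noise appears in the shattered gradients of Balduzzi et al. [11], and in work on differentiating through chaotic systems [12, 13]. The lower bounds for gradient methods in [14, 15] draw their hardness from a family of difficult targets. Ours holds for every target.

Our probabilistic tool is Gaussian conditioning [16, 17], in a Gram–Schmidt form similar to that of Li and Wei [18]. The upper bounds end with Novikoff's perceptron argument [19]. The new ingredient is a bound on the conditioning corrections that is polynomial in depth and does not compound over training steps.

## 3 Preliminaries

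For $a,b\in\mathbb R^N$, write $\langle a,b\rangle=a^\top b/N$, $|a|^2=\langle a,a\rangle$ and $a\otimes b=ab^\top/N$. Products and functions of vectors are taken coordinatewise. With $\phi=\tanh$, the network is

$$h^l=\sigma_wW^lx^{l-1},\qquad \varphi^l=\phi(h^l),\qquad x^l=x^{l-1}+\sigma_vV^l\varphi^l,\qquad f=\langle u,x^L\rangle .$$

At the initialization $\theta_0$ all entries are independent, with law $\mathcal N(0,1/N)$ in $W^l,V^l$ and $\mathcal N(0,1)$ in $u$. Backpropagation computes

$$\delta^L=u,\qquad \zeta^l=\sigma_vV^{l\top}\delta^l,\qquad g^l=\dot\phi(h^l)\zeta^l,\qquad \delta^{l-1}=\delta^l+\sigma_wW^{l\top}g^l .$$

We give the parameters the norm $\|\theta\|^2=|u|^2+\sum_l(\|W^l\|_F^2+\|V^l\|_F^2)$. The components of $\nabla f$ for this norm are $x^L$, $\sigma_wg^l\otimes x^{l-1}$ and $\sigma_v\delta^l\otimes\varphi^l$. Steps along this gradient are those of the maximal update parametrization [5].

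**Definition 3.1 (Data).** The inputs are $x^0_t=\mu_t+\tau Z_t$ for $t\le T$. Here $\tau\ge1$, the $Z_t$ are independent standard Gaussian vectors, independent of $\theta_0$, and the **signals** satisfy $|\mu_t|\le K\tau$. The signals and the labels $y_t$ are independent of $\theta_0$ and the $Z_t$, and otherwise arbitrary. The data are **$\varrho$-separable** if $y_t=\pm1$ and $y_t\langle u^*,\mu_t\rangle\ge\varrho>0$ for a fixed $u^*$ with $|u^*|=1$.

**Definition 3.2 (Methods).** A **one-pass gradient method** processes $x_t^0$ with parameters

$$\theta_t=\theta_0+\sum_{s<t}c_{ts}\nabla f_s,\qquad f_s=f(x^0_s;\theta_s).$$

The scalars $c_{ts}$ may depend on all signals and labels, on independent randomness, and on every vector computed in passes $1,\dots,t-1$.

This class includes SGD for any differentiable or piecewise differentiable loss, with any schedule, momentum, minibatches, global clipping, iterate averaging or projection onto a ball centered at $\theta_0$. A test example is one more pass, so every $f_t$ is a test prediction.

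**Asymptotic notations.** The numbers $\sigma_v,\sigma_w,K,\tau,\varrho$ are fixed, and $L$ is large in terms of them. The constants $c,C$, and those hidden in $\asymp$, depend only on $\sigma_v,\sigma_w,K$. In particular they do not depend on $\tau$. The constants $C_\tau$, and those hidden in $O_\tau$ and $\lesssim$, may also depend on $\tau$ and $\varrho$. We put $n_l=\tau^2+l$.

## 4 Overview

We reveal each initial matrix only on the vectors that training multiplies it by. Every product is then a Gaussian term plus a **feedback** term. The feedback is what gradient independence omits. A direct estimate lets it grow exponentially with depth, and three observations bring it under control.

**A new input sees a smoothed nonlinearity.** The part of $x^l$ orthogonal to all earlier passes grows like $\sqrt l$. For the purpose of computing feedback, tanh is therefore averaged over a Gaussian of that width, and its slope falls to $O(l^{-1/2})$. Used alone, this still allows a growth of $e^{C\sqrt L}$.

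**Different layers read the feedback through orthogonal subspaces.** What one layer has read is unavailable to the others. By Pythagoras, the gain $l^{-1/2}$ then enters only through its square, and the total amplification is polynomial in $L$. The same holds backward. Thus the part of a gradient that is shared with earlier passes has polynomial size, and the explosion takes place in new directions.

**The explosion dilutes the feedback.** Gradients of different examples are nearly orthogonal at early layers. Staying in the ball thus forces $\sum_sc_{ts}^2$ to be at most about $1/\chi$. The first layers can still change by an amount of order one. They change along vectors whose overlap with the subspaces read by later layers decays like the inverse of the gradient growth. Only about $\sqrt{T/\chi}$ of the change reaches the readout.

## 5 Theoretical Results

Table 1 summarizes the results. Say that example $t$ is a **violation** if $y_tf_t<\lambda$, where $\lambda=L^{-a}$ for a suitable constant $a$.

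**Table 1.** The network and data are those of Section 3. The last two rows assume separable data.

| Method | Width | Result | Theorem |
|---|---|---|---|
| Any one-pass gradient method within distance $c_*\sqrt\tau$ of $\theta_0$ | $\ge(TL)^{C_\tau}$ | Negligible output for $\chi e^{-C_\tau L^{1/4}}$ examples | A.1 |
| Plain SGD | $\ge(T\chi)^{C_\tau}$ | At most $\chi L^{C_\tau}$ violations | A.3(a) |
| SGD with layerwise clipping | $\ge(TL)^{C_\tau}$ | $O(L)$ violations | A.3(b) |

### 5.1 Lower bound

**Forward dynamics.** Up to $\chi^{1-o(1)}$ examples, the output on a new input is at most $e^{-L^{1/4}}+N^{-1/3}$. Any Lipschitz loss therefore stays at the value it has for the zero predictor, up to a vanishing error. The radius $c_*\sqrt\tau$ exceeds any prescribed constant once the inputs are scaled up enough.

**Backward dynamics.** Throughout this period, $|\delta^l|^2=e^{\mathcal A(\sqrt L-\sqrt l)}$ up to powers of $L$ (Theorem A.2). This is the law derived in [3] from gradient independence, now at finite width and during training.

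### 5.2 Upper bounds

Plain SGD with a step of order $1/\chi$, up to a power of $L$, matches the lower bound. The key is a linear response identity (Lemma B.8). On a new input, $f$ agrees with $\langle\nabla f,\theta-\theta_0\rangle$ to leading order, up to an inverse polynomial distance from $\theta_0$.

Layerwise clipping solves the same task, in the same ball, with $O(L)$ violations. So the obstacle is the use of one step size for layers whose gradients differ by a factor $\sqrt\chi$.

## 6 Conclusion

For norm-constrained one-pass training of bias-free tanh residual networks on noisy inputs, a number computed at initialization is the sample threshold of SGD. Both laws found in [3] play a part. Polynomial growth governs what different examples have in common, and subexponential growth governs what is private to each. The cost of learning is their ratio.

**Open Problems.** The recurrences suggest that enlarging the first layers weakens the explosion. Can SGD do this by itself after leaving the ball, and then learn quickly? It would also be valuable to treat repeated examples, for which our smoothing argument fails.

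## References

[1] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NIPS 2016.

[2] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR 2017.

[3] G. Yang, S. Schoenholz. Mean field residual networks: on the edge of chaos. NIPS 2017.

[4] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[5] G. Yang, E. Hu. Feature learning in infinite-width neural networks. ICML 2021.

[6] B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. arXiv:2309.16620.

[7] L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.

[8] L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168.

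[9] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML 2020.

[10] S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.

[11] D. Balduzzi et al. The shattered gradients problem. ICML 2017.

[12] P. Parmas, C. Rasmussen, J. Peters, K. Doya. PIPPS: flexible model-based policy search robust to the curse of chaos. ICML 2018.

[13] L. Metz, C. D. Freeman, S. Schoenholz, T. Kachman. Gradients are not all you need. arXiv:2111.05803.

[14] S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. ICML 2017.

[15] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

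[17] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[18] G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

[19] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

# Appendices

## A A Listing of Main Theorems

All theorems concern the network and data of Section 3.

**Theorem A.1 (Lower bound).** There is $c_*>0$, depending only on $\sigma_v,\sigma_w,K$, and for each $\tau\ge1$ there is $C_\tau$, such that the following holds. Suppose

$$L\ge C_\tau,\qquad T\le T_*:=\chi e^{-C_\tau L^{1/4}},\qquad N\ge(TL)^{C_\tau}.$$

Run any one-pass gradient method. With probability at least $1-1/N$, every $t\le T$ with $\max_{s\le t}\|\theta_s-\theta_0\|\le c_*\sqrt\tau$ satisfies

$$|f_t|\le e^{-L^{1/4}}\sqrt{T/T_*}+N^{-1/3}.$$

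**Theorem A.2 (Gradients during training).** On the same event, for the same $t$ and all $0\le l<L$,

$$L^{-C_\tau}\le|\delta_t^l|^2\,e^{-\mathcal A(\sqrt L-\sqrt l)}\le L^{C_\tau}.$$

The projection of $\delta^l_t$ onto the span of all $x_s^k$ and $\delta_s^k$ with $s<t$ has norm at most $L^{C_\tau}+N^{-1/3}|\delta_t^l|$.

**Theorem A.3 (Upper bounds).** Let the data be $\varrho$-separable. There are positive constants $a,b,C_\tau$, independent of $L,T,N$, such that the following holds for $L\ge C_\tau$ and $\lambda=L^{-a}$. Consider SGD on the hinge loss,

$$\theta_{t+1}=\theta_t+\eta\,y_t\mathbf 1\{y_tf_t<\lambda\}\nabla f_t .$$

(a) If $N\ge(T\chi)^{C_\tau}$ and $\eta=\lambda/(L^b\chi)$, there are at most $20L^b\chi/\varrho^2$ violations.

(b) Suppose the gradient of each $W^l$ and $V^l$ is separately clipped to Frobenius norm $L^{-b}$. If $N\ge(TL)^{C_\tau}$ and $\eta=\lambda/(2\sigma_v^2L)$, there are at most $40\sigma_v^2L/\varrho^2$ violations.

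Each statement holds with probability at least $1-1/N$, together with $\max_t\|\theta_t-\theta_0\|\le11\lambda/\varrho$.

**Corollary A.4.** Fix $\alpha>0$. Let the data be $\varrho$-separable, $L$ large and $N\ge(T\chi)^{C_\tau}$. Each of the following has probability at least $1-1/N$.

- If $T\le\chi^{1-\alpha}$, a given one-pass gradient method either leaves the ball of radius $c_*\sqrt\tau$ or has a violation on every example.
- If $T\ge\chi^{1+\alpha}$, plain SGD stays in that ball and has violations on a fraction $o(1)$ of the examples.

The corollary is immediate from Theorems A.1 and A.3(a).

## B Proofs

We write $M$ for a quantity $L^{C_\tau}$, and $\epsilon$ for a quantity $(TL\log N)^{C_\tau}N^{-1/2}$. Their exponents are enlarged a bounded number of times. The exponent in the width hypothesis is chosen last, so that $\epsilon\le N^{-1/3}$ and $\epsilon$ is smaller than each fixed power of $1/(TL)$ that occurs. For vectors, $O(\epsilon)$ refers to the norm $|\cdot|$.

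We condition on the signals, the labels and the method's own randomness. At pass $t$, let $\Delta W^l,\Delta V^l,\Delta u$ be the components of $\theta_t-\theta_0$, and put

$$R_l=\max(\|\Delta W^l\|_F,\|\Delta V^l\|_F),\qquad R_{L+1}=|\Delta u| .$$

Except in Section B.5, the coefficients $c_{ts}$ may differ between parameter blocks. This covers layerwise clipping.

When the layer $l$ is fixed, we write $x_s=x_s^{l-1}$, and $\varphi_s,\delta_s,g_s$ for the vectors of layer $l$. We drop the subscript of the current pass $t$. A circle denotes Gram–Schmidt orthonormalization in time. Thus $x_s^\circ$ is the normalized component of $x_s$ orthogonal to $x_1,\dots,x_{s-1}$, or zero if that component vanishes. Let

$$\mathcal D_l=\operatorname{span}\{\delta_s^l:s<t\},\qquad \mathcal G_l=\operatorname{span}\{g_s^l:s<t\}.$$

These spaces contain the ranges of $\Delta V^l$ and $\Delta W^l$ respectively.

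### B.1 Preliminary Lemmas

We construct the run from independent standard Gaussian vectors. One is drawn for $u_0$, one for each input, and one for each multiplication by an initial matrix or its transpose.

Call $z_t^l$ and $w_t^l$ the vectors drawn for $W^l_0x$ and $V_0^{l\top}\delta$. The others live in the residual stream. Orthonormalize those in order of appearance, against each other, the signals and $u^*$ (when present). This gives $\omega^{L+1}$ for $u_0$, $\xi_t^0$ for $Z_t$, $\xi_t^l$ for $V_0^l\varphi$, and $\omega_t^l$ for $W_0^{l\top}g$.

**Lemma B.1.** The construction can be made so that each $\xi$ and $\omega$ is orthogonal to every $x$ and $\delta$ computed before it. With probability at least $1-1/(2N)$, we have $u_0=\omega^{L+1}+O(\epsilon)$, $Z_t=\xi_t^0+O(\epsilon)$, and for all $t,l$,

$$\begin{aligned}
W_0x&=\sum_{s\le t}\langle x_s^\circ,x\rangle z_s+\sum_{s<t}\langle\omega_s,x\rangle g_s^\circ+O(\epsilon|x|),\\
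V_0\varphi&=\sum_{s\le t}\langle\varphi_s^\circ,\varphi\rangle\xi_s+\sum_{s<t}\langle w_s,\varphi\rangle\delta_s^\circ+O(\epsilon),\\
V_0^\top\delta&=\sum_{s\le t}\langle\delta_s^\circ,\delta\rangle w_s+\sum_{s\le t}\langle\xi_s,\delta\rangle\varphi_s^\circ+O(\epsilon|\delta|),\\
W_0^\top g&=\sum_{s\le t}\langle g_s^\circ,g\rangle\omega_s+\sum_{s\le t}\langle z_s,g\rangle x_s^\circ+O(\epsilon|g|).
\end{aligned}$$

*Proof.* Let $A$ be an initial matrix. Let $e_i$ and $e_j'$ be the orthonormalized vectors to which $A$ and $A^\top$ have been applied so far. Let $P$ and $P'$ project onto their orthogonal complements. We claim that, given the history,

$$A=\sum_i\alpha_i\otimes e_i+\sum_je_j'\otimes\alpha_j'+P'\tilde AP,$$

where the $\alpha_i,\alpha_j'$ are known and $\tilde A$ is a fresh Gaussian matrix, independent across matrices.

Indeed, a new direction $e$ is determined by the history, and

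$$P'\tilde AP=(P'\tilde Ae)\otimes e+P'\tilde A(P-e\otimes e).$$

The vector $\tilde Ae$ is standard Gaussian and independent of the second summand. It is the vector we draw, and the new $\alpha$ is $P'\tilde Ae$. Transposed products are symmetric.

This gives the four identities exactly, with the $\alpha$'s in place of $z,\xi,w,\omega$. By induction, every $x$ and $\delta$ lies in the span of the signals and the residual stream Gaussians drawn so far. This gives the orthogonality.

Each Gaussian vector has norm $1+O(\epsilon)$, and projection $O(\epsilon)$ onto a previously determined subspace of dimension $O(TL)$, except with probability $N^{-10}$. A union bound allows all the replacements, and each sum has at most $T$ terms. ∎

Fix $t$ and $l$. Let $\mathcal H$ be the span of the all-ones vector $\mathbf 1$ and of $z_s,w_s,\varphi_s,g_s$ for $s<t$. A **combination** is a linear combination of $z_1,\dots,z_t,w_1,\dots,w_{t-1}$. Its **size** is the Euclidean norm of its coefficients. It is **old** if it does not involve $z_t$. For combinations, $\mathbb E$ denotes the Gaussian expectation of one coordinate with the coefficients frozen.

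Let $\psi$ range over $\phi,\dot\phi,\dot\phi^2,\phi\dot\phi$, and put

$$\psi_{\beta,i}(o)=\mathbb E\,Z^i\psi(o+\beta Z)\quad(i=0,1),\qquad U_\beta(o)=\operatorname{Var}\phi(o+\beta Z).$$

**Lemma B.2.** With probability at least $1-1/(2N)$, the following hold for all $t,l$. Here $k$ and $k'$ are each either $\mathbf 1$ or a combination of size at most one, and $0\le\beta\le N$.

(a) We have $\|k\|_\infty\le\sqrt{2T}\log N$ and $\langle\mathbf 1,k^4\rangle\le4$. For every combination $\hat h$ of size at most $N$,
$$\langle kk',\psi(\hat h)\rangle=\mathbb E[kk'\psi(\hat h)]+O(\epsilon).$$
The same holds with $U_\beta$ in place of $\psi$.

(b) If $k$ is old or $\mathbf 1$, and $v,o\in\mathcal H$ satisfy $|v|\le2$ and $|o|\le N$, then
$$\langle vk,z_t^{\,i}\,\psi(o+\beta z_t)\rangle=\langle vk,\psi_{\beta,i}(o)\rangle+O(\epsilon).$$

(c) For each $(t,l)$, let a vector $D\in[0,1]^N$ and a subspace $\mathcal H'$ of dimension $O(T)$ be specified before $w_t$ is drawn. Then $|Dw_t|=|D|+O(\epsilon)$ and $|P_{\mathcal H'}(Dw_t)|\le\epsilon$.

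*Proof.* All Gaussian entries are at most $\log N$ in absolute value, except with probability $N^{-10}$. Truncating there changes the expectations by $O(1/N)$.

For fixed parameters, each average in (a) is an average of independent terms. So is the average in (b), given the history before $z_t$. The squared bounds on the terms sum to at most $N(T\log N)^C$. By Hoeffding's inequality, a deviation larger than $\epsilon$ has probability at most $e^{-T\log^2N}$.

The parameters range over a set of dimension $O(T)$ and diameter $N^C$, and both sides are $N^C$-Lipschitz in them. A union bound over a net of $N^{CT}$ points proves (a) and (b). Part (c) is Gaussian concentration. ∎

From now on we work on the events of these two lemmas, and all arguments are deterministic.

**Lemma B.3.** Let $h=\hat h+h'+O(\epsilon)$. Here $\hat h$ is a combination of $z_1,\dots,z_t$ of size at most $M$, with coefficient $\beta\ge\sigma_w/2$ on $z_t$, and $h'\in\mathcal H$ has norm at most $M$. Let $k,k'$ be as above, with $k'$ old or $\mathbf 1$. Then

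$$\big|\langle kk',\psi(h)\rangle-\mathbb E[kk'\psi(\hat h)]\big|\le\epsilon+\begin{cases}C|h'|/\beta,&\psi=\phi,\\ C|h'|/\beta^2,&\psi\ne\phi.\end{cases}\tag{1}$$

For $\psi\neq\phi$ and $v\in\mathcal H$ with $|v|\le1$,

$$|\langle vk,\psi(h)\rangle|\le C/\beta+\epsilon .\tag{2}$$

*Proof.* The error in $h$ only enlarges $\epsilon$, since $\psi$ is Lipschitz and combinations are bounded entrywise.

The function $\psi_{\beta,i}$ is a convolution of $\psi$ with a smooth kernel of width $\beta$. Since $\psi$ is bounded, it is $C/\beta$-Lipschitz. When $\psi\ne\phi$, the function $\psi$ is integrable, so $\psi_{\beta,i}$ is bounded by $C/\beta$ and is $C/\beta^2$-Lipschitz.

Split $k$ into its old part and a multiple of $z_t$. Lemma B.2(b) with $o=\hat h-\beta z_t+h'$ gives (2). For (1), apply it at both $o$ and $o-h'$ and subtract. Then use Cauchy–Schwarz with $|kk'|\le2$, and Lemma B.2(a). ∎

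### B.2 A Difference Inequality

**Lemma B.4.** Let $\Pi_1,\Pi_2,\dots$ be orthogonal projections with mutually orthogonal ranges, and let $\Pi_{>k}=\sum_{j>k}\Pi_j$. Suppose

$$r_k=r_{k-1}+v_k,\qquad a_k=|\Pi_kr_{k-1}|,\qquad |v_k|\le\alpha_ka_k+\rho_k .$$

Then $\Phi_k=|r_k|+|\Pi_{>k}r_k|$ satisfies

$$\Phi_k\le\sqrt{\Phi_{k-1}^2-a_k^2/4}+4\alpha_k^2\Phi_{k-1}+2\rho_k .$$

*Proof.* Write $\Phi=\Phi_{k-1}$, $a=a_k$ and $E=|\Pi_{>k-1}r_{k-1}|$, so that $a\le E\le\Phi$. We may assume $\Phi>0$. By orthogonality,

$$|\Pi_{>k}r_{k-1}|=\sqrt{E^2-a^2}\le E-\frac{a^2}{2\Phi}.$$

Hence $\Phi_k\le\Phi-\frac{a^2}{2\Phi}+2\alpha_ka+2\rho_k$. Now use $2\alpha_ka\le\frac{a^2}{4\Phi}+4\alpha_k^2\Phi$ and $\big(\Phi-\frac{a^2}{4\Phi}\big)^2\le\Phi^2-a^2/4$. ∎

In particular, if $\sum_k\alpha_k^2=O_\tau(\log L)$, then $|r_k|\le M\big(|r_0|+\sum_j\rho_j\big)$.

### B.3 Forward Dynamics

By Lemma B.1, $x^l=\hat x^l+r^l+O(\epsilon)$. The Gaussian part starts at $\hat x^0=\mu_t+\tau\xi_t^0$, the feedback starts at $r^0=0$, and

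$$\hat x^l-\hat x^{l-1}=\sigma_v\sum_{s\le t}\langle\varphi_s^\circ,\varphi\rangle\xi_s^l,\qquad v_l:=r^l-r^{l-1}=\sigma_v\sum_{s<t}\langle w_s,\varphi\rangle\delta_s^\circ+\sigma_v\Delta V^l\varphi\in\mathcal D_l .$$

The vector $\hat x^l$ is orthogonal to every $\omega$, and

$$|\hat x^l|^2=|\mu_t|^2+\tau^2+\sigma_v^2\sum_{k\le l}|\varphi^k|^2.\tag{3}$$

Let $\Pi_l$ project onto $\operatorname{span}\{\omega_s^l:s<t\}$, and let $\Pi_{L+1}$ project onto $\omega^{L+1}$. Put $a_l=|\Pi_lr^{l-1}|$. Then $h^l=\hat h+h'+O(\epsilon(1+|x|))$, where

$$\hat h=\sigma_w\sum_{s\le t}\langle x_s^\circ,x\rangle z_s,\qquad h'=\sigma_w\sum_{s<t}\langle\omega_s,r^{l-1}\rangle g_s^\circ+\sigma_w\Delta W^lx\in\mathcal H .$$

The size of $\hat h$ is $\sigma_w|x|$, and $|h'|\le\sigma_w(a_l+R_l|x|)$. The coefficient of $z_t$ in $\hat h$ is $\beta_l=\sigma_w\operatorname{dist}(x,\operatorname{span}\{x_s:s<t\})$. Put

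$$D=\dot\phi(h^l),\qquad \nu_l=\sigma_v^2\sigma_w^2|D|^2 .$$

Call the pass **regular through layer $l$** if

$$|r^{k-1}|\le c_0\tau\quad\text{and}\quad R_k\sqrt{n_k}\le c_0\tau\qquad\text{for all }k\le l.$$

Call it **regular** if this holds for $l=L+1$.

**Lemma B.5.** There is $c_0\in(0,1]$, independent of $\tau$, such that a pass regular through a layer $l\le L$ satisfies:

(i) $|x^{l-1}|\asymp\beta_l\asymp\sqrt{n_l}$, $\ |h'|\le Cc_0\tau$, and $\operatorname{dist}(\varphi,\mathcal H)\ge c$;

(ii) $|v_l|\le C(a_l/\sqrt{n_l}+R_l)+\epsilon$;

(iii) $\nu_l\asymp n_l^{-1/2}$ and $\nu_l=\mathcal A/(2\sqrt l)+O_\tau(1/l)$.

*Proof.* (i) Regularity and (3) give $|x|\le C\sqrt{n_{l-1}}$, and hence $|h'|\le Cc_0\tau$.

Let $\varsigma_l$ be the norm of the component of $\hat x^l$ along $\xi_t^0,\dots,\xi_t^l$. These directions are orthogonal to earlier passes, and so to $r^l$. Therefore

$$\varsigma_0=\tau,\qquad \varsigma_l^2-\varsigma_{l-1}^2\ge\sigma_v^2\operatorname{dist}(\varphi,\mathcal H)^2,\qquad \beta:=\beta_l\ge\sigma_w\varsigma_{l-1}-\epsilon\ge\sigma_w/2 .$$

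Let $o=\hat h-\beta z_t+h'$. Lemma B.2(b) gives $|P_{\mathcal H}\varphi|\le|\phi_{\beta,0}(o)|+\epsilon$. Since $\phi^2=1-\dot\phi$, it also evaluates $|\varphi|^2$. Together these give

$$\operatorname{dist}(\varphi,\mathcal H)^2\ge\langle\mathbf 1,U_\beta(o)\rangle-\epsilon .$$

The function $U_\beta$ is nonnegative, $C/\beta$-Lipschitz, and at least $c$ on $[-\beta,\beta]$. The combination $o-h'$ has size at most $\sigma_w|x|$. A centered Gaussian with that standard deviation lies in $[-\beta,\beta]$ with probability at least $c\beta/(\sigma_w|x|)$. By Lemma B.2(a),

$$\sigma_v^2\operatorname{dist}(\varphi,\mathcal H)^2\ge\frac{c_1\varsigma_{l-1}}{\sqrt{n_{l-1}}}-\frac{Cc_0\tau}{\varsigma_{l-1}}-\epsilon ,$$

where $c_1\le1$ and $C$ do not depend on $c_0$.

If $\varsigma_{l-1}^2\ge c_1^2n_{l-1}/4$ and $c_0$ is small, the right side is at least $c_1^2/4$. Then $\varsigma_l^2\ge c_1^2n_l/4$. Induction from $\varsigma_0=\tau$ proves (i).

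(ii) If $k$ is a combination of the $w_s$ alone, then $\mathbb E[k\phi(\hat h)]=0$. By (1), the vector $(\langle w_s,\varphi\rangle)_{s<t}$ has Euclidean norm at most $C|h'|/\beta+\epsilon$. Now use (i) and $|\Delta V^l\varphi|\le R_l$.

(iii) By (1),

$$|D|^2=\mathrm V\dot\phi(\sigma_w^2|x|^2)+O(c_0\tau/n_l+\epsilon).$$

For small $c_0$ this is $\asymp n_l^{-1/2}$. By (2), $1-|\varphi^k|^2\le C/\sqrt{n_k}+\epsilon$. So (3) gives $|x|=\sigma_v\sqrt l+O_\tau(1)$. The expansion of $\mathrm V\dot\phi$ in Section 2 finishes the proof. ∎

### B.4 Backward Dynamics

Define the new part of the gradient by

$$\kappa_l=\sigma_w\operatorname{dist}(g^l,\mathcal G_l),\qquad \tilde\delta^l=\sum_{j=l+1}^L\kappa_j\omega_t^j,\qquad d_l=|\tilde\delta^l| .$$

Thus $d_{l-1}^2=d_l^2+\kappa_l^2$, and the new parts of different passes are orthogonal. Put $\Lambda_l=e^{\mathcal A(\sqrt L-\sqrt l)/2}$.

**Lemma B.6.** A regular pass satisfies, at every layer:

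(i) $|\delta^l-\tilde\delta^l|\le M+\epsilon d_l$ and $|P_{\mathcal G_l}g^l|\le M+\epsilon d_l$;

(ii) $(\sqrt{\nu_l}-\epsilon)d_l\le\kappa_l\le(\sqrt{\nu_l}+\epsilon)d_l+M$;

(iii) for $l<L$, $\ \Lambda_l/M\le d_l\le M\Lambda_l$ and $|\delta^l|\ge d_l/2$.

*Proof.* **Decomposition.** Lemma B.1 gives $\zeta^l=\hat\zeta+\gamma w_t+\zeta'+O(\epsilon|\delta|)$, where $\gamma=\sigma_v\operatorname{dist}(\delta,\mathcal D_l)$ and

$$\hat\zeta=\sigma_v\sum_{s<t}\langle\delta_s^\circ,\delta\rangle w_s,\qquad \zeta'=\sigma_v\sum_{s\le t}\langle\xi_s,\delta\rangle\varphi_s^\circ+\sigma_v\Delta V^{l\top}\delta .$$

It also gives $\delta^{l-1}-\delta^l=\kappa_l\omega_t^l+\hat v_l+\bar v_l+O(\epsilon|\delta|)$, where

$$\hat v_l=\sigma_w\sum_{s<t}\langle g_s^\circ,g\rangle\omega_s^l,\qquad \bar v_l=\sigma_w\sum_{s\le t}\langle z_s,g\rangle x_s^\circ+\sigma_w\Delta W^{l\top}g .$$

Put $\hat\delta^l=\omega^{L+1}+\sum_{j>l}\hat v_j$ and $\bar r^l=\Delta u+\sum_{j>l}\bar v_j$. Then

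$$\delta^l=\tilde\delta^l+\hat\delta^l+\bar r^l+O(\bar\epsilon_l),\qquad \bar\epsilon_l=\epsilon\big(1+\max_{j\ge l}|\delta^j|\big).\tag{4}$$

Let $\bar\Pi_l$ project onto $\operatorname{span}\{\xi_s^l:s\le t\}$. Put $\bar a_l=|\bar\Pi_l\bar r^l|$ and $B_l=|\hat\delta^l|+|\bar r^l|$. The vectors $\omega_t^j$ are orthogonal to $\hat\delta^l$, $\bar r^l$ and $\mathcal D_l$, and $\bar\Pi_l$ annihilates $\tilde\delta^l$ and $\hat\delta^l$. Hence

$$\operatorname{size}(\hat\zeta)\lesssim B_l+\bar\epsilon_l,\qquad |\zeta'|\lesssim\bar a_l+R_lB_l+\bar\epsilon_l,\qquad d_l-\bar\epsilon_l\le\gamma/\sigma_v\le d_l+B_l+\bar\epsilon_l .\tag{5}$$

**The old part.** We have $g=D\hat\zeta+\gamma Dw_t+D\zeta'+O(\bar\epsilon_l)$. Use Lemma B.2(c) with $\mathcal H'=\mathcal H+\operatorname{span}\{z_t,D\hat\zeta,D\zeta'\}$. The middle term then has projection $O(\bar\epsilon_l)$ on $\mathcal H'$. Applying (2) to $D\hat\zeta$, and using $|D\zeta'|\le|\zeta'|$, we get

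$$|P_{\mathcal H}g|\lesssim B_l/\sqrt l+|\zeta'|+\bar\epsilon_l .\tag{6}$$

Next let $k$ be a combination of $z_1,\dots,z_t$ of size one. Since $\mathbb E[k\hat\zeta\dot\phi(\hat h)]=0$, (1) gives

$$|\langle k,D\hat\zeta\rangle|\lesssim B_l|h'|/l+\bar\epsilon_l .$$

Since $\operatorname{dist}(\varphi,\mathcal H)\ge c$, we can write $\zeta'=v+\alpha\varphi$ with $v\in\mathcal H$ and $|v|+|\alpha|\le C|\zeta'|$. Then (2), for $\dot\phi$ and for $\phi\dot\phi$, gives $|\langle k,D\zeta'\rangle|\lesssim|\zeta'|/\sqrt l$.

Finally, $|\Delta W^{l\top}g|\le R_l|P_{\mathcal H}g|$ and $R_l\lesssim l^{-1/2}$. Collecting these bounds,

$$|\hat v_l|\lesssim\frac{B_l}{\sqrt l}+\bar a_l+\bar\epsilon_l,\qquad |\bar v_l|\lesssim\frac{\bar a_l}{\sqrt l}+\Big(\frac{R_l}{\sqrt l}+\frac{|h'|}{l}\Big)B_l+\bar\epsilon_l .\tag{7}$$

By regularity, the bracket is $O_\tau(1/l)$. Apply Lemma B.4 to $\bar r^l$ with the layers in decreasing order, and let $\Phi_l\ge|\bar r^l|$ be its potential. Put $A_l=|\hat\delta^l|$. Since $\hat v_l\perp\hat\delta^l$,

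$$\begin{aligned}
A_{l-1}&\le\sqrt{A_l^2+C_1(B_l^2/l+\bar a_l^2)}+O_\tau(\bar\epsilon_l),\\
\Phi_{l-1}&\le\sqrt{\Phi_l^2-\bar a_l^2/4}+O_\tau\big((\Phi_l+B_l)/l+\bar\epsilon_l\big),
\end{aligned}$$

for some $C_1=C_1(\tau)\ge1$.

Let $Q_l=(A_l^2+4C_1\Phi_l^2)^{1/2}$, so that $B_l\le2Q_l$. Combine the two bounds by the triangle inequality in $\mathbb R^2$. The terms in $\bar a_l^2$ cancel, leaving

$$Q_{l-1}\le(1+C_\tau/l)Q_l+C_\tau\bar\epsilon_l .$$

Since $Q_L=O_\tau(1)$, we get $B_l\le M(1+\bar\epsilon_l)$. Substituting in (4) gives $\max_{j\ge l}|\delta^j|\le2(d_l+M)$. After enlarging $\epsilon$, we have $\bar\epsilon_l\le\epsilon(1+d_l)$ and $B_l\le M+\epsilon d_l$. With (4), (5) and (6), this proves (i).

**The new part.** At $l=L$, regularity gives $|\delta|=1+O_\tau(L^{-1/2})$ and $|\zeta'|=O_\tau(L^{-1/2})$. Also $\operatorname{size}(\hat\zeta)^2+\gamma^2=\sigma_v^2|\delta|^2$.

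By (1) for $\dot\phi^2$ and Lemma B.2(c), $|D\hat\zeta+\gamma Dw_t|\ge cL^{-1/4}$. By (6), $|P_{\mathcal H}g|=O_\tau(L^{-1/2})$. Hence $d_{L-1}=\kappa_L\ge cL^{-1/4}$. For $l<L$ we may therefore write $\bar\epsilon_l\le\epsilon d_l$.

For such $l$, Lemma B.2(c) and $\mathcal G_l\subset\mathcal H'$ give

$$\sigma_w\gamma|D|-O(\bar\epsilon_l)\le\kappa_l\le\sigma_w|g|\le\sigma_w\gamma|D|+O_\tau(B_l+\bar\epsilon_l).$$

With (5), this is (ii). At $l=L$, (ii) holds because $d_L=0$ and $\kappa_L=O_\tau(1)$.

By Lemma B.5(iii), $\prod_{l<k\le j}(1+\nu_k)$ equals $e^{\mathcal A(\sqrt j-\sqrt l)}$ up to a factor $L^{C_\tau}$. Iterating $d_{l-1}^2=d_l^2+\kappa_l^2$ now gives the bounds on $d_l$. Projecting (4) onto the $\omega_t^j$ gives $|\delta^l|\ge d_l/2$. ∎

### B.5 Proof of Theorems A.1 and A.2

We show by induction on $t$ that pass $t$ is regular and obeys the output bound. Theorem A.2 then follows from Lemma B.6. Only regularity is carried from one pass to the next, so the constants do not grow with $t$.

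Assume that the passes $s<t$ are regular, and write $d_{s,l},\kappa_{s,l}$ for their quantities. Fix $M$ from Lemma B.6. Let $m$ be the last layer with $\Lambda_m\ge L\sqrt TM^2$. The hypothesis on $T$ ensures $\tau\le m<L$. Also $\Lambda_m\le CL\sqrt TM^2$ and $d_{s,m}\ge L\sqrt TM$.

For $l\le m$, Lemmas B.5 and B.6 give

$$\kappa_{s,l}\asymp n_l^{-1/4}d_{s,l},\qquad d_{s,l-1}^2\ge(1+\underline\nu_l)d_{s,l}^2,\qquad \underline\nu_l:=\max\Big(\frac c{\sqrt{n_l}},\ \frac{\mathcal A}{2\sqrt l}-\frac{C_\tau}l\Big).\tag{8}$$

Put $\Gamma_l=\prod_{k\le l}(1+\underline\nu_k)^{1/2}$ and $\ell_l=\sqrt{n_l}-\tau$. Then

$$\Gamma_l\ge e^{c\ell_l},\qquad \Gamma_m^{-1}\le L^{C_\tau}\Lambda_m/\sqrt\chi\le L^{C_\tau}\sqrt{T/\chi}.\tag{9}$$

For arbitrary coefficients $(c_s)_{s<t}$, set $H_l=(\sum_sc_s^2d_{s,l}^2)^{1/2}$. By (8) and Cauchy–Schwarz,

$$H_j\le H_l\,\Gamma_l/\Gamma_j\quad(l\le j\le m),\qquad \sum_s|c_s|(M+\epsilon d_{s,l})\le H_m/L+\epsilon H_l\quad(\text{all }l).\tag{10}$$

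**Step 1: the update is concentrated in the first layers.** Take $c_s=c_{ts}$. The part of $\sigma_wg_s$ orthogonal to earlier passes is $\kappa_{s,l}g_s^\circ$. By Lemma B.6(i) and (10),

$$\Big\|\Delta W^l-\sum_sc_s\kappa_{s,l}\,g_s^\circ\otimes x_s\Big\|_F\le C\sqrt{n_l}\,(H_m/L+\epsilon H_l).$$

The summands are orthogonal. So for $l\le m$, (8) gives $\|\Delta W^l\|_F\asymp n_l^{1/4}H_l$. Using the orthogonal vectors $\tilde\delta_s^l$ in the same way gives $\|\Delta V^l\|_F\le CH_l$.

For $l\le\tau$, (8) gives $H_l\ge cH_0$. Summing over these layers,

$$c_*^2\tau\ge\|\theta_t-\theta_0\|^2\ge c\tau^2H_0^2 .$$

Write $H$ for this value of $H_0$, so that $H\le Cc_*\tau^{-1/2}$.

For $l>m$ we have $\kappa_{s,l},d_{s,l}\le d_{s,m}$. Also $|\Delta u|\le C\sqrt{n_L}\sum_s|c_s|$. We conclude that

$$R_l\le Cn_l^{1/4}H/\Gamma_l\quad(l\le m),\qquad R_l\le C\sqrt{n_L}\,H/\Gamma_m\quad(m<l\le L+1).\tag{11}$$

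By (9), $R_l\sqrt{n_l}\le C\tau^{3/2}H\le Cc_*\tau$ for $l\le m$, and $R_l\sqrt{n_l}=o(1)$ for $l>m$. For small $c_*$, the conditions on $R_l$ in the definition of regularity hold.

**Step 2: dilution.** Let $l\le m$, and let $v=\sum_sc_s\delta_s^l$ be any element of $\mathcal D_l$. By Lemma B.6(i) and (10), $v$ is within $H_m/L+\epsilon H_l$ of $\sum_sc_s\tilde\delta_s^l$. The latter has norm $H_l$, so $|v|\ge H_l/2$.

For $l<j\le m$, the image of $\sum_sc_s\tilde\delta_s^l$ under $\Pi_j$ has norm $(\sum_sc_s^2\kappa_{s,j}^2)^{1/2}\le Cn_j^{-1/4}H_j$. Its image under $\Pi_{>m}$ has norm $H_m$. Therefore

$$|\Pi_jv|\le\Big(Cn_j^{-1/4}\frac{\Gamma_l}{\Gamma_j}+\epsilon\Big)|v|,\qquad |\Pi_{>m}v|\le\Big(C\frac{\Gamma_l}{\Gamma_m}+\epsilon\Big)|v| .\tag{12}$$

**Step 3: layers up to $m$.** Suppose pass $t$ is regular through $j\le m$, and let $S_j=\sum_{l\le j}\Gamma_l|v_l|$. Lemma B.5(ii) shows that $|v_l|\le C$ for $l\le j$. Together with (11) and (12), it gives

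$$\Gamma_j|v_j|\le Cn_j^{-3/4}S_{j-1}+Cn_j^{1/4}H+\epsilon\Gamma_j .\tag{13}$$

Let $G_j=\prod_{k\le j}(1+Cn_k^{-3/4})$. The quantity $Cn_k^{-3/4}$ is small compared with $\underline\nu_k$, except for a number of indices bounded independently of $\tau$. Thus

$$G_j/G_k\le C(\Gamma_j/\Gamma_k)^{1/2}\quad(k\le j),\qquad G_j\le e^{CL^{1/4}} .$$

Solving (13) gives

$$S_j\le C\,j\,n_j^{1/4}G_jH+\epsilon\Gamma_j .\tag{14}$$

Insert this in (13), and use $j/\sqrt{n_j}\le2\ell_j$. This gives

$$|v_j|\le C(\ell_j+n_j^{1/4})e^{-c\ell_j}H+\epsilon .$$

At most $C(\tau+k)$ indices $j$ have $\ell_j\in[k,k+1)$. Summing,

$$|r^j|\le C\tau^{3/2}H+\epsilon\le c_0\tau/2,$$

for a small $c_*$ that does not depend on $\tau$. So the pass is regular through $j+1$, and by induction through $m+1$.

**Step 4: the remaining layers.** By (12), (14) and (9),

$$|\Pi_{>m}r^m|\le CS_m/\Gamma_m+\epsilon\le e^{C_\tau L^{1/4}}\sqrt{T/\chi}+\epsilon .$$

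Consider $\check r^j=\Pi_{>m}r^m+\sum_{m<k\le j}v_k$. It has the same images as $r^j$ under $\Pi_{m+1},\dots,\Pi_{L+1}$. While the pass is regular, Lemma B.5(ii) lets us apply Lemma B.4 with $\alpha_j=Cn_j^{-1/2}$ and $\rho_j=CR_j+\epsilon$. By (11),

$$|\check r^j|\le e^{C_\tau L^{1/4}}\sqrt{T/\chi}+\epsilon .\tag{15}$$

We now choose the constant in $T_*$ large compared with the one in (15). Then $|r^j-r^m|=o(1)$, and regularity propagates through layer $L+1$.

Finally, $\hat x^L\perp\omega^{L+1}$, so

$$|f_t|\le|\Pi_{L+1}r^L|+|\Delta u|\,|x^L|+\epsilon .$$

The bound of Theorem A.1 follows from (9), (11) and (15). ∎

### B.6 Proof of Theorem A.3

The next two lemmas do not need $T\le T_*$.

**Lemma B.7.** There is $M$ such that, if $R_l\le\rho\le M^{-2}$ for all $l\le L$, then the pass is regular through $L$, and $|r^l|,|h'|\le M\rho+\epsilon$ at every layer.

*Proof.* While the pass is regular, Lemmas B.5(ii) and B.4 give the bound on $r^l$. That bound gives regularity through the next layer. For $h'$, use $|h'|\le\sigma_w(a_l+R_l|x|)$. ∎

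**Lemma B.8 (Linear response).** There is $M$ such that, if $\|\theta_t-\theta_0\|\le\rho\le M^{-2}$ and $\epsilon\sqrt\chi\le\rho^2$, then

$$\big|f_t-\langle\nabla f_t,\theta_t-\theta_0\rangle\big|\le M\rho^{3/2},\qquad \|\nabla f_t\|^2\le M\chi .$$

*Proof.* The pass is regular by Lemma B.7, so Lemma B.6 gives the second bound. Let $O^*$ hide powers of $L$. All errors $\epsilon$ and $\bar\epsilon_l$ are $O^*(\rho^2)$, and $B_l=O^*(1)$. By (7) and Lemma B.4, $\bar r^l=O^*(\rho)$. Hence $\zeta'$ and $\bar v_l$ are also $O^*(\rho)$.

The definitions of $v_l$, $\hat\zeta$, $\hat v_l$ and $h'$ give the exact identities

$$\langle\delta^l,v_l\rangle=\langle\hat\zeta,\varphi\rangle+\sigma_v\langle\delta,\Delta V^l\varphi\rangle,\qquad \langle\hat v_l,r^{l-1}\rangle=\langle g,h'\rangle-\sigma_w\langle g,\Delta W^lx\rangle .$$

Moreover $\omega_t^l\perp r^{l-1}$ and $\langle\bar v_l,r^{l-1}\rangle=O^*(\rho^2)$. Therefore

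$$\begin{aligned}\langle\delta^l,r^l\rangle-\langle\delta^{l-1},r^{l-1}\rangle={}&\sigma_v\langle\delta,\Delta V^l\varphi\rangle+\sigma_w\langle g,\Delta W^lx\rangle\\&+\big[\langle\hat\zeta,\varphi\rangle-\langle g,h'\rangle\big]+O^*(\rho^2).\end{aligned}\tag{16}$$

Let $F=\phi_{\beta_l,0}$ and $o=\hat h-\beta_lz_t+h'$. By Lemma B.2, the following hold up to errors $O^*(\rho^2)$:

$$\langle\hat\zeta,\varphi\rangle=\langle\hat\zeta,F(o)\rangle,\qquad \langle\hat\zeta,F(o-h')\rangle=0,\qquad \langle g,h'\rangle=\langle D\hat\zeta,h'\rangle=\langle\hat\zeta,\dot F(o)h'\rangle .$$

The first two derivatives of $F$ are bounded. So the $i$th coordinate of $F(o)-F(o-h')-\dot F(o)h'$ is at most $C|h_i'|^{3/2}$ in absolute value. By Hölder's inequality and the fourth moment bound on $\hat\zeta$, the bracket in (16) is $O^*(\rho^{3/2})$.

Now sum (16) over $l$, and use $r^0=0$ and

$$f_t=\langle\delta^L,r^L\rangle+\langle\Delta u,x^L\rangle+O^*(\rho^2).$$

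This gives the first bound. ∎

*Proof of Theorem A.3.* Fix $M\ge L$ large enough for both lemmas. Choose $b$ with $L^b\ge LM$. Choose $a$ so that $\rho=10\lambda/\varrho$ satisfies $\rho\le M^{-2}$ and $M\rho^{3/2}\le\lambda$.

Every $\xi$ is orthogonal to $u^*$. Whenever Lemma B.7 applies, we therefore have

$$y_t\langle u^*,x_t^L\rangle\ge\varrho-|r^L|-\epsilon\ge\varrho/2 .$$

So each violation raises $\langle u^*,\Delta u\rangle$ by at least $\eta\varrho/2$.

(a) Suppose the iterates so far are within $\rho$ of $\theta_0$. The width hypothesis gives $\epsilon\sqrt\chi\le\rho^2$. By Lemma B.8, a violation raises $\|\theta-\theta_0\|^2$ by at most

$$2\eta(\lambda+M\rho^{3/2})+\eta^2M\chi\le5\eta\lambda .$$

After $k$ violations,

$$k\eta\varrho/2\le\|\theta-\theta_0\|\le\sqrt{5k\eta\lambda}.$$

Hence $k\eta\le20\lambda/\varrho^2$ and $\|\theta-\theta_0\|\le\rho$. This closes the induction and bounds $k$.

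(b) Suppose the number $k$ of violations so far satisfies $k\eta\le20\lambda/\varrho^2$. Clipping gives $R_l\le20\lambda L^{-b}/\varrho^2$ for $l\le L$. By Lemma B.7 and (3),

$$|\langle u_0,x^L\rangle|\le|r^L|+\epsilon\le\lambda,\qquad |x^L|^2\le2\sigma_v^2L .$$

At a violation, $y_t\langle\Delta u,x^L\rangle\le2\lambda$, so $|\Delta u|^2$ rises by at most $5\eta\lambda$. The argument of (a), applied to $\Delta u$, shows that $k\eta\le20\lambda/\varrho^2$ and $|\Delta u|\le\rho$ still hold after the update.

The $2L$ matrices together move by at most $20\sqrt{2L}\,\lambda L^{-b}/\varrho^2\le\lambda/\varrho$. The total distance from $\theta_0$ is thus at most $11\lambda/\varrho$. ∎
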